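# Iterated removal of spurious points from the improvement function reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improvement function reformulation encloses the graph of a minimal point mapping in a compact set which may contain spurious points. We ask whether these disappear if one passes repeatedly to limits of ε-minimal points within the current enclosure. For continuous data on boxes this iteration ends exactly at the closure of the graph, after a countable ordinal number of rounds. Under the constraint qualifications of Schwarze and Stein one round suffices, and $N$ rounds suffice for generalized Nash games with $N$ players. For real analytic problems with $r$ parameters $r+1$ rounds suffice. These bounds are attained, while for $C^\infty$ data every countable ordinal occurs.

The iteration is optimal in two senses. On the parametric problems which need at most $m\ge1$ rounds, it expresses optimistic bilevel values by $2m+1$ nested limits of continuous functions of the data, and in general $2m$ limits do not suffice. On a Borel class of parametric problems, all these values can be obtained by iterated limits if and only if the number of rounds has a countable bound.

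**Key words:** Parametric optimization; improvement function; minimal point mapping; spurious point; ordinal rank; generalized Nash equilibrium problem.

## 1 Introduction

Let $X\subseteq\mathbb R^n$ and $T\subseteq\mathbb R^r$ be compact boxes with interior points, and let $f$ and $\omega$ be continuous on $Z=X\times T$. We study the problems

$$P(t):\qquad \min_x f(x,t)\quad\text{s.t.}\quad x\in\Omega(t)=\{x\in X\mid \omega(x,t)\le0\},$$

where $G=\operatorname{gph}\Omega$ is nonempty. We write $v(t)$ for the minimal value, $S(t)$ for the set of minimal points, $\mathcal S$ for the graph of $S$, and $\mathcal S_\varepsilon$ for the graph of the ε-minimal point mapping. Let $v_<(t)$ be the infimum of $f(\cdot,t)$ over the strictly feasible points, that is, over the $x\in X$ with $\omega(x,t)<0$. With

$$\mu_\varepsilon(s,t)=\min_{x\in X}\max\{\omega(x,t),\,f(x,t)-f(s,t)+\varepsilon\},\qquad\varepsilon\ge0,$$

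the improvement function reformulation of Schwarze and Stein [13, Lem. 2.1, 2.2] is the compact set

$$\mathcal R=\{z\in G\mid\mu_0(z)\ge0\}=\{(s,t)\in G\mid f(s,t)\le v_<(t)\}.\tag{1}$$

It contains $\mathcal S$ and can be approximated by branch-and-bound [10]. The elements of $\mathcal R\setminus\mathcal S$ are called spurious.

Limits of sets are closed, so the best possible outcome of a limiting process is $\operatorname{cl}\mathcal S$. This set determines the value $V_F=\inf_{\mathcal S}F$ of every optimistic bilevel problem with a continuous upper level objective $F$. Under constraint qualifications, [13, Th. 2.22] shows

$$\operatorname{cl}\mathcal S\subseteq\mathcal R\subseteq\liminf_{\varepsilon\searrow0}\mathcal S_\varepsilon,$$

where the first inclusion may be strict. So neither enclosure yields $\operatorname{cl}\mathcal S$, and intersecting them does not help. However, one may take the ε-limit *inside* $\mathcal R$, then inside the resulting set, and so on. Does this lead to $\operatorname{cl}\mathcal S$, and how many rounds does it take?

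We show that it always does, and we call the required number of rounds the *depth* of the problem. We find sharp bounds on the depth under the assumptions of [13] and for analytic data. We also show that the depth measures how many limits any other method needs in the worst case.

Earlier descriptions of such closures concern generic data, in generalized semi-infinite optimization [6] and in bilevel optimization with one parameter [7]. The approximation schemes for bilevel problems in [11, 12] recover the true value under regularity conditions such as calmness. The negative results in [1, 3] concern feasibility tolerances, the shape of value functions, and computational complexity. Our iteration needs neither genericity nor regularity.

Its model is the Cantor–Bendixson derivative, with its variants for functions of the first Baire class [9]. Cenzer and Mauldin [4] showed that each Cantor–Bendixson derivative costs two Borel classes, and the boundedness argument in Section 3.2 follows a classical pattern [8]. Counting limits as a measure of difficulty follows [2]. We are not aware of an earlier study of the depth.

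Section 2 introduces the iteration and determines the possible depths. Section 3 proves the two optimality results, and Section 4 treats generalized Nash equilibrium problems. Section 5 contains final remarks.

## 2 The iterated reformulation of constrained problems

### 2.1 The main construction

Openness is understood relative to $Z$, and $\min\emptyset=+\infty$. On $G$ we define the gap $g(s,t)=f(s,t)-v(t)\ge0$, whose zero set is $\mathcal S$. The function $\mu_\varepsilon$ is continuous, and $\mu_\varepsilon(s,t)\le0$ says that some $x\in\Omega(t)$ satisfies $f(x,t)\le f(s,t)-\varepsilon$. Hence

$$\{z\in G\mid g(z)<\varepsilon\}=\{z\in G\mid\mu_\varepsilon(z)>0\}.\tag{2}$$

For $K\subseteq G$ we put

$$K'=\liminf_{\varepsilon\searrow0}\,(K\cap\mathcal S_\varepsilon)=\bigcap_{\varepsilon>0}\operatorname{cl}\{z\in K\mid g(z)<\varepsilon\}.$$

Thus $K'$ consists of the limits of sequences $(z^k)\subseteq K$ with $g(z^k)\to0$. The operation is monotone, and its iterates $K^{(j)}$ satisfy

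$$K^{(j)}\cap U\subseteq(K\cap U)^{(j)}\quad\text{for open }U.\tag{3}$$

We define $\mathcal R_0=\mathcal R$, $\mathcal R_{\alpha+1}=\mathcal R_\alpha'$, and $\mathcal R_\alpha=\bigcap_{\beta<\alpha}\mathcal R_\beta$ for limit ordinals $\alpha$. These compact sets decrease and contain $\operatorname{cl}\mathcal S$.

**Theorem 2.1.** *The identity $\mathcal R_\alpha=\operatorname{cl}\mathcal S$ is equivalent to $\mathcal R_{\alpha+1}=\mathcal R_\alpha$, and it holds for some countable ordinal $\alpha$.*

*Proof.* If $\mathcal R_{\alpha+1}=\mathcal R_\alpha$, then the sets $\{z\in\mathcal R_\alpha\mid g(z)<1/k\}$ are dense in $\mathcal R_\alpha$, and they are relatively open by (2). By Baire's theorem their intersection $\mathcal S$ is dense in $\mathcal R_\alpha$. The converse is clear.

Whenever $\mathcal R_{\alpha+1}\ne\mathcal R_\alpha$, some member of a fixed countable base meets $\mathcal R_\alpha$ but not $\mathcal R_{\alpha+1}$. Each member does so for at most one $\alpha$, so the chain becomes constant at a countable ordinal. □

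The least such $\alpha$ is the *depth*. The case $\alpha=0$ characterizes the identity $\mathcal R=\operatorname{cl}\mathcal S$, for which [13, Sec. 4] asks for sufficient conditions.

Finitely many rounds can be written in terms of the box-constrained problems which define $\mu_\varepsilon$.

**Proposition 2.2.** *For finite $m$ and continuous $F$ we have*

$$\min_{\mathcal R_m}F=\lim_{\varepsilon_1\searrow0}\lim_{\delta_1\searrow0}\cdots\lim_{\varepsilon_m\searrow0}\lim_{\delta_m\searrow0}\min\{F(z)\mid z\in\mathcal R,\ \mu_{\varepsilon_i}(z)\ge\delta_i,\ i=1,\dots,m\}.$$

*Proof.* For compact $K\subseteq G$ put $K_{\varepsilon,\delta}=K\cap\{\mu_\varepsilon\ge\delta\}$. Monotonicity and (3) give

$$K^{(j)}\cap\{\mu_\varepsilon>\delta\}\subseteq (K_{\varepsilon,\delta})^{(j)}\subseteq K^{(j)}\cap\{\mu_\varepsilon\ge\delta\}.$$

For $\delta\searrow0$ the minimum of $F$ over the middle set therefore tends to its infimum over $K^{(j)}\cap\{g<\varepsilon\}$. By compactness, for $\varepsilon\searrow0$ this infimum tends to the minimum over $K^{(j+1)}$. Induction on $m$ proves the formula with any compact $K$ in place of $\mathcal R$. □

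We call $A\subseteq G$ *removable* if $A\cap A'=\emptyset$. This holds, in particular, if $g$ is bounded below on $A$ by a function which is positive and continuous on $A$. All our upper bounds on the depth rest on the following lemma.

**Lemma 2.3.** *Let $U$ be open and $m$ finite. Then $\mathcal R_m\cap U=\emptyset$ holds if and only if $\mathcal R\cap U$ can be covered by $m$ removable sets. In particular, the depth is at most $m$ if and only if $\mathcal R\setminus\operatorname{cl}\mathcal S$ has such a cover.*

*Proof.* The sets $\mathcal R_{i-1}\setminus\mathcal R_i$, $i=1,\dots,m$, are removable, which shows necessity.

We prove sufficiency by induction, the case $m=0$ being trivial. Let $A_1,\dots,A_m$ be a cover, and assume $z\in\mathcal R_m\cap U$, say $z\in A_m$. Since $z\notin A_m'$, there are $\varepsilon>0$ and an open neighborhood $U_0\subseteq U$ of $z$ with $g\ge\varepsilon$ on $A_m\cap U_0$. By (2) the open set $U_1=U_0\cap\{\mu_\varepsilon>0\}$ misses $A_m$. The induction hypothesis gives $\mathcal R_{m-1}\cap U_1=\emptyset$, which contradicts $z\in\mathcal R_{m-1}'$. □

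### 2.2 The fiber MFCQ and finite depth

In this and the next subsection let $\omega$ be the maximum of finitely many $C^1$-functions $\omega_j$. We use two conditions from [13].

The *unfolded Mangasarian–Fromovitz constraint qualification* (uMFCQ) holds at $(x,t)\in G$ with $t\in\operatorname{int}T$ if all active $\omega_j$ and all active box constraints of $X$ have negative derivatives along some direction $(d_x,d_t)$. The *fiber MFCQ* (fMFCQ) is the same condition with $d_t=0$, for any $t\in T$.

The points of $G$ violating the fMFCQ form a compact set $\Delta$ with fibers $\Delta(t)$. Every $x\in\Omega(t)\setminus\Delta(t)$ is a limit of strictly feasible points and thus satisfies $f(x,t)\ge v_<(t)$. Hence (1) yields

$$S(t)\subseteq\Delta(t)\quad\text{for all }(s,t)\in\mathcal R\setminus\mathcal S.\tag{4}$$

**Assumption 2.4.** *For each $t$ with $\Omega(t)\neq\emptyset$, the fMFCQ holds at some minimal point, or it fails at exactly one feasible point.*

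This follows from Assumptions 2.17 and 2.18 in [13]. In the second case those additionally require that $\Omega(t)$ is a singleton, or that $t\in\operatorname{int}T$ and the uMFCQ holds.

**Theorem 2.5.** *Under Assumption 2.4 the depth is at most one, that is,*

$$\operatorname{cl}\mathcal S=\liminf_{\varepsilon\searrow0}\,(\mathcal R\cap\mathcal S_\varepsilon).$$

*Proof.* Let $(s^k,t^k)\to(s,t)$ within $\mathcal R\setminus\mathcal S$. By (4) and the assumption, $S(t^k)=\Delta(t^k)=\{x^k\}$ and $S(t)=\Delta(t)=\{x\}$. The compactness of $\Delta$ gives $x^k\to x$, and thus $v(t^k)\to v(t)$. So $g$ is positive and continuous on $\mathcal R\setminus\mathcal S$, and Lemma 2.3 applies. □

Depth one occurs in [13, Ex. 2.21]. Several degenerate points per fiber still lead to finite depth, provided that they do not merge.

**Proposition 2.6.** *If the projection $\Delta\to T$ is locally injective, then $m=\max_t|\Delta(t)|$ is finite, and the depth is at most $m$.*

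*Proof.* Fix $\bar t$. The compact discrete set $\Delta(\bar t)$ has finitely many points, say $l$. Choose closed balls around them and a closed neighborhood $W$ of $\bar t$ such that, for $t\in W$, the balls cover $\Delta(t)$ and the $i$-th ball contains at most one point $x^i(t)\in\Delta(t)$. The compactness of $T$ now gives $m<\infty$.

Each $x^i$ has a compact graph and is thus continuous on its domain. Therefore the $l$ sets $\{(s,t)\in G\mid x^i(t)\text{ is defined},\ f(x^i(t),t)<f(s,t)\}$ are removable. By (4) they cover the spurious points with $t\in W$. By Lemma 2.3, $\mathcal R_m\setminus\operatorname{cl}\mathcal S$ has no point with parameter $\bar t$. □

### 2.3 The unfolded MFCQ and analytic data

Sets and functions described by first-order formulas in real analytic functions on compact boxes are definable in an o-minimal structure. We use two standard consequences of cell decomposition and definable choice [5]:

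- The discontinuities of a definable function form a definable set of smaller dimension than its nonempty domain.
- A definable set-valued mapping whose domain has full dimension has a continuous selection on some nonempty open set.

**Theorem 2.7.** *Let $f$ and all $\omega_j$ be real analytic on a neighborhood of $Z$. Then the depth is at most $r+1$. If the uMFCQ holds at all $(x,t)\in\mathcal S$ with $t\in\operatorname{int}T$, it is at most $r$.*

*Proof.* Let $T_0$ be the projection of $\mathcal R\setminus\mathcal S$ to $T$, and let $T_{i+1}$ be the set of discontinuities of $v|_{T_i}$. With $k=\dim T_0$ we have $T_{k+1}=\emptyset$. The gap is positive and continuous on each of the sets

$$\{(s,t)\in\mathcal R\setminus\mathcal S\mid t\in T_i\setminus T_{i+1}\},\qquad i=0,\dots,k.$$

By Lemma 2.3 the depth is at most $k+1\le r+1$.

It remains to exclude $k=r$ under the uMFCQ. In that case there is a continuous selection $x(t)\in S(t)$ on a nonempty open subset of $T_0\cap\operatorname{int}T$. Take $\bar t$ in this subset and a direction $(d_x,d_t)$ from the uMFCQ at $(x(\bar t),\bar t)$. By continuity of the gradients, all sufficiently short steps in this direction lead from nearby points of $G$ to strictly feasible points. Hence $x(\bar t-\delta d_t)+\delta d_x$ is strictly feasible for $P(\bar t)$ for small $\delta>0$. These points tend to $x(\bar t)$, so $v_<(\bar t)=v(\bar t)$. By (1) this contradicts $\bar t\in T_0$. □

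**Example 2.8.** Both bounds are attained for every $r\ge1$ by polynomials with $n=1$. Let $X=[-1,r+1]$, $T=[-\eta,\eta]^r$ with $\eta>0$, and $t_{r+1}:=1$. With $p(x)=\prod_{j=1}^r(x-j)^2$ and $p_i(x)=p(x)/(x-i)^2$ put

$$\omega(x,t)=x\Big(p(x)+t_1x+\sum_{i=2}^r(t_2^2+\dots+t_i^2)\,p_i(x)\Big),$$

$$f(x,t)=-(x+1)\Big(t_1^2+x\sum_{i=1}^rt_{i+1}^2\,p_i(x)\Big).$$

The uMFCQ holds because of $\partial_x\omega(0,t)>0$ and $\partial_{t_1}\omega=x^2$.

Small negative $x$ are strictly feasible, so $v_<(t)\le f(0,t)=-t_1^2$. For $s<0$ we have $f(s,t)\ge-t_1^2$, with equality only for $s=-1$ and $t_1=0$. For $t_1=0$ the strictly feasible set is $[-1,0)$. Thus the points of $\mathcal R$ with $s<0$ are exactly the $(-1,t)$ with $t_1=0$.

If $t_1=\dots=t_i=0\ne t_{i+1}$, then $\Omega(t)=[-1,0]\cup\{1,\dots,i\}$ and

$$g(-1,t)=i(i+1)\,p_i(i)\,t_{i+1}^2>0.$$

By induction,

$$\mathcal R_j\cap\{s<0\}=\{(-1,t)\mid t_1=\dots=t_{j+1}=0\},\qquad j=0,\dots,r.$$

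This set is empty only for $j=r$, so the depth is $r$. Freezing $t_1=0$ gives a problem of depth $r$ with $r-1$ parameters.

The example also shows that Proposition 2.6 is sharp. Indeed, $\Delta(0)=\{1,\dots,r\}$ and $\partial_x^2\omega(i,0)>0$, so for small $\eta$ the proposition applies with $m=r$.

### 2.4 Smooth data and transfinite depth

We now construct a family of smooth problems with $X=[-1,1]$, $T=[0,1]$ and one fixed constraint $\omega(x,t)=\gamma(x)-t$.

Let $C$ be the middle-third Cantor set, with gaps $(a_k,b_k)$. Choose $h_k\in C^\infty(\mathbb R)$ with $h_k=0$ on $(-\infty,a_k]$, $h_k=1$ on $[b_k,\infty)$, and $h_k'>0$ in between. Put $\phi(u)=u(2u-1)^2$ and $\chi(u)=1-\phi(1-u)$. Both polynomials map $[0,1]$ to itself and fix $0$ and $1$, while $\phi(1/2)=0$ and $\chi(1/2)=1$. Let $\rho(x)=e^{1+1/x}$ for $x<0$ and $\rho(x)=0$ otherwise.

For nonnegative $w\in C^\infty([0,1])$ with $w(0)>0$ we define

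$$\gamma=\rho+\sum_k\lambda_k\,\phi(h_k),\qquad f=-\rho+\rho\,w(\rho)-\sum_k\lambda_k\,\chi(h_k).\tag{5}$$

The fixed numbers $\lambda_k>0$ have sum one and decrease so fast that both series converge uniformly with all derivatives.

On $C$, both $\gamma$ and $-f$ agree with the increasing homeomorphism $\sum_k\lambda_kh_k$ of $[0,1]$. Hence $\Gamma=\gamma(C)$ is a Cantor set with gaps $(e_k,e_k+\lambda_k)$, where $e_k=\gamma(a_k)$. Let $D$ be the set of all $e_k$.

The uMFCQ holds since $\partial_t\omega=-1$. The fMFCQ can fail only at critical points of $\gamma$. These are the points of $C$ and the points with $h_k=1/2$ or $h_k=1/6$, which lie at the levels $e_k$ and $e_k+2\lambda_k/27$. Consequently $|\Delta(t)|\le2$ for all $t$.

**Lemma 2.9.** *For the problem (5), the set $\mathcal R\cap\{s\ge0\}$ lies in $\operatorname{cl}\mathcal S$. The projection to $T$ maps $\mathcal R\cap\{s<0\}$ homeomorphically onto $K_w=\{t\in\Gamma\mid w(t)=0\}$. Under this map the minimal points correspond to $K_w\setminus D$, and each round deletes exactly those isolated points of the current set which lie in $D$.*

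*Proof.* Outside the gaps of $C$ we have $f\ge-\gamma$, with equality on $C$. On $(a_k,b_k)$ we have $\gamma\ge e_k$ and $f\ge-e_k-\lambda_k$, with equality in both exactly where $h_k=1/2$. This yields

$$v(t)=-e_k-\lambda_k\ \text{ on }[e_k,e_k+\lambda_k),\qquad v(t)=-t\ \text{ on }\Gamma\setminus D.$$

For $t>0$ we have $v_<(t)=\inf_{t'<t}v(t')$. Thus $v_<(e_k)=-e_k$, and $v_<(t)=v(t)$ for all other $t>0$. Moreover, $\Omega(0)=\{0\}$.

By (1), the only spurious points with $s\ge0$ are therefore the $(a_k,e_k)$. They are limits of points $(c,\gamma(c))\in\mathcal S$ with $c\in C$ and $\gamma(c)\notin D$.

A feasible $s<0$ satisfies $f(s)\ge-t$, with equality exactly for $t=\rho(s)$ and $w(t)=0$. Also $v_<(t)\le-t$ for $t>0$, with equality exactly on $\Gamma$. This gives the asserted homeomorphism. The gap becomes $\lambda_k$ at $e_k$ and zero outside $D$. Since $\lambda_k\to0$, it tends to zero along every sequence of distinct points, which proves the last assertion. □

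We specify the sets $K_w$ by trees. A *tree* is a set of finite sequences of nonnegative integers which is closed under taking initial segments. A *branch* is an infinite sequence all of whose finite initial segments lie in the tree.

To a finite or infinite sequence $\sigma$ we assign a point $c\in C$ by its ternary digits. They start with $0,2$. Each entry $\sigma_i$ then contributes $\sigma_i$ digits $2$ and one digit $0$. If $\sigma$ is finite, all remaining digits are $2$. This is a bijection onto $C\cap[2/9,1/3]$, and we identify $\sigma$ with $\gamma(c)$.

A sequence lies in $D$ if and only if it is finite. For finite $\sigma$, the set $\Gamma_\sigma$ consisting of $\sigma$ and its extensions is open and closed in $\Gamma$, and the sets $\Gamma_{\sigma j}$ converge to $\sigma$ for $j\to\infty$. Hence a round deletes a finite sequence $\sigma$ exactly if only finitely many $\Gamma_{\sigma j}$ meet the current set. This rule is monotone and invariant under isomorphisms of trees.

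Choose smooth functions $w_\sigma\ge0$ and $w_*\ge0$ which, within $\Gamma$, are positive exactly on $\Gamma_\sigma$ and on $\Gamma\setminus\Gamma_\emptyset$, respectively. Scale them so that $\sum_\sigma\|w_\sigma\|_{C^l}<\infty$ for all $l$. Given a tree $\mathcal T$, take numbers $c_\sigma\in[0,1]$ which vanish exactly for $\sigma\in\mathcal T$, and put

$$w=w_*+\sum_\sigma c_\sigma w_\sigma.\tag{6}$$

Then $K_w$ consists of $\mathcal T$ and its branches.

**Theorem 2.10.** *Every countable ordinal is the depth of a $C^\infty$ problem with $n=r=1$ which satisfies the uMFCQ and violates the fMFCQ at no more than two points of each fiber.*

*Proof.* The empty tree gives depth zero. We construct trees $\mathcal T_\alpha$ without branches of which exactly the root is left after $\alpha$ rounds. Let $\mathcal T_0$ consist of the root. For $\alpha>0$ choose $\alpha_0\le\alpha_1\le\dots<\alpha$ with $\sup_j(\alpha_j+1)=\alpha$, and attach $\mathcal T_{\alpha_j}$ at the $j$-th successor of the root. After $\beta<\alpha$ rounds infinitely many of these subtrees are still present, and after $\alpha$ rounds none is. So $\mathcal T_\alpha$ has the required property and gives depth $\alpha+1$.

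For a limit ordinal $\alpha$, instead attach $\mathcal T_{\alpha_j}$ at the sequence of $j$ zeros followed by a one. All finite sequences are deleted after $\alpha$ rounds, but not earlier, and only the branch of zeros remains. This gives depth $\alpha$. □

One degenerate point per fiber thus allows depth at most one, whereas two allow every countable depth.

## 3 Optimality of the iteration

Let $\mathcal P$ be the set of continuous pairs $\pi=(f,\omega)$ with $G\ne\emptyset$. With the supremum norm it is a complete separable metric space. We now regard $V_F$ as a function of $\pi$.

We use the Borel classes $\Sigma^0_k$ and $\Pi^0_k$. Here $\Sigma^0_1$ consists of the open sets, $\Pi^0_k$ of the complements of $\Sigma^0_k$-sets, and $\Sigma^0_{k+1}$ of the countable unions of $\Pi^0_k$-sets.

### 3.1 The exact number of limits

Let $Y=\{0,1\}^{\mathbb N}$, with a metric bounded by one. We need three classical facts.

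a) Under a $k$-fold iterated pointwise limit of continuous real functions, open sets have preimages in $\Sigma^0_{k+1}$ [8, Sec. 24].

b) For each $k\ge1$ some subset of $Y$ lies in $\Pi^0_k\setminus\Sigma^0_k$ [8, Th. 22.4].

c) Every $\Sigma^0_{k+1}$-subset of $Y$ is a disjoint countable union of $\Pi^0_k$-sets. This follows by induction from the fact that open subsets of $Y$ are disjoint unions of sets which are both open and closed.

A family of nonempty trees $\mathcal T(y)$, $y\in Y$, is said to belong to a Borel class if all sets $Y_\sigma=\{y\mid\sigma\in\mathcal T(y)\}$ do.

**Lemma 3.1.** *Let $m\ge1$, and let $A\subseteq Y$ lie in $\Pi^0_{2m+1}$. Then there is a $\Pi^0_1$-family such that $\mathcal T(y)$ has a branch exactly for $y\in A$, and no finite sequence survives $m$ rounds.*

*Proof.* We describe two operations and then combine them.

*Part 1.* Every $\Sigma^0_{k+1}$-family is isomorphic, for each $y$, to a $\Pi^0_k$-family. Write $Y_\sigma$ as a disjoint union of $\Pi^0_k$-sets $Y_\sigma^j$, and code pairs of integers by integers. The new tree consists of the sequences $((\sigma_1,j_1),\dots,(\sigma_l,j_l))$ with $y\in Y^{j_i}_{(\sigma_1,\dots,\sigma_i)}$ for all $i\le l$. The labels $j_i$ are unique, so forgetting them is an isomorphism.

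*Part 2.* Every $\Pi^0_{k+2}$-family $\mathcal T$ is contained in a $\Sigma^0_{k+1}$-family $\widetilde{\mathcal T}$ with the same branches, such that one round deletes $\widetilde{\mathcal T}(y)\setminus\mathcal T(y)$. Write $Y_\sigma=\bigcap_lY_{\sigma,l}$ with $Y_{\sigma,l}\in\Sigma^0_{k+1}$, and let $\|\sigma\|$ be the length of $\sigma$ plus the sum of its entries. We put $\sigma\in\widetilde{\mathcal T}(y)$ if $y\in Y_{\tau,l}$ for all initial segments $\tau$ of $\sigma$, including $\sigma$, and all $l\le\|\sigma\|$.

This defines a $\Sigma^0_{k+1}$-family of trees containing $\mathcal T$. If $\tau\notin\mathcal T(y)$, then $y\notin Y_{\tau,l}$ for some $l$. All extensions $\sigma$ of $\tau$ in $\widetilde{\mathcal T}(y)$ then satisfy $\|\sigma\|<l$, so there are only finitely many. This proves both properties.

*Part 3.* Write $A=\bigcap_{l\ge1}A_l$ with $A_l\in\Sigma^0_{2m}$. We start from the $\Sigma^0_{2m}$-family whose tree at $y$ consists of the sequences of $l\ge0$ zeros with $y\in A_1\cap\dots\cap A_l$. It has a branch exactly for $y\in A$, and one round deletes all its finite sequences.

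Part 1 turns it into a $\Pi^0_{2m-1}$-family. Applying Part 2 and then Part 1 lowers the index by two and adds at most one round. After $m-1$ repetitions we obtain the required family. □

**Theorem 3.2.** *For finite $m\ge1$ let $\mathcal P_m$ be the class of problems of depth at most $m$.*

*a) For continuous $F$, the function $V_F$ is a $(2m+1)$-fold iterated limit of continuous functions on $\mathcal P_m$.*

*b) For $X=[-1,1]$, $T=[0,1]$ and $F(x,t)=x$, it is not a $2m$-fold iterated limit of continuous functions on $\mathcal P_m$. This remains true on the problems (5) in $\mathcal P_m$, with continuity in the $C^\infty$-topology.*

*Proof.* a) On $\mathcal P_m$ we have $V_F=\min_{\mathcal R_m}F$. By compactness, the innermost minimum in Proposition 2.2 is the limit for $c\to\infty$ of

$$\min_{z\in Z}\Big(F(z)+c\,\max\big\{0,\ \omega(z),\ -\mu_0(z),\ \max_i(\delta_i-\mu_{\varepsilon_i}(z))\big\}\Big).$$

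This expression is continuous in $\pi$. Truncating it at $\max_ZF$ keeps all limits finite and does not change the final value.

b) Choose $A\in\Pi^0_{2m+1}\setminus\Sigma^0_{2m+1}$ and the family from Lemma 3.1. Its sets $Y_\sigma$ are closed. In (6) we may therefore take $c_\sigma=\operatorname{dist}(y,Y_\sigma)$, with $c_\sigma=1$ if $Y_\sigma$ is empty.

The resulting problem $\pi_y$ depends continuously on $y$ in the $C^\infty$-topology. By Lemma 2.9 it lies in $\mathcal P_m$, and it has a minimal point with $x<0$ exactly for $y\in A$. Thus $A=\{y\mid V_F(\pi_y)<0\}$. A representation by $2m$ limits would give $A\in\Sigma^0_{2m+1}$, a contradiction. □

### 3.2 Classes on which some limiting process succeeds

On a metric space, the Borel functions form the smallest class of real functions which contains the continuous ones and is closed under pointwise limits of sequences [8, Th. 11.6]. The next result therefore covers any finite or countable nesting of limits.

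**Theorem 3.3.** *For a Borel set $\mathcal C\subseteq\mathcal P$ the following statements are equivalent.*

*a) For every continuous $F$, the function $V_F$ is Borel on $\mathcal C$.*

*b) The depths of the problems in $\mathcal C$ are bounded by a countable ordinal.*

*Proof.* Let $\mathcal Q$ be the family of closed balls in $Z$ with positive rational radii and centers in a countable dense set. For $Q\in\mathcal Q$ and $k\ge1$ let $\mathcal O(Q,k)$ be the set of problems with $g<1/k$ on $G\cap Q$. By (2) this condition means $\min_Q\max\{\omega,\mu_{1/k}\}>0$, so $\mathcal O(Q,k)$ is open.

*Assume b).* For compact $L\subseteq Z$ put $\mathcal H_\alpha(L)=\{\pi\mid\mathcal R_\alpha\cap L\ne\emptyset\}$. The set $\mathcal H_0(L)$ is closed by (1), and

$$\mathcal H_{\alpha+1}(L)=\bigcap_k\bigcup_Q\big(\mathcal H_\alpha(Q)\cap\mathcal O(Q,k)\big),$$

where $Q\in\mathcal Q$ runs through the balls in the $1/k$-neighborhood of $L$. At limit ordinals compactness gives $\mathcal H_\alpha(L)=\bigcap_{\beta<\alpha}\mathcal H_\beta(L)$. So these sets are Borel for all countable $\alpha$. If $\alpha$ bounds the depths, then $\{V_F\le c\}$ coincides on $\mathcal C$ with $\mathcal H_\alpha(\{F\le c\})$. This shows a).

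*Assume a).* Let $W$ consist of the triples $(\pi,Q,k)$ with $\pi\in\mathcal C$, $Q\in\mathcal Q$, $k\ge1$, $Q\cap G\ne\emptyset$ and $Q\cap\operatorname{cl}\mathcal S=\emptyset$. Taking for $F$ the distance from the center of $Q$ shows that $W$ is Borel. On $W$ we define a Borel relation by

$$(\pi,\widetilde Q,k+1)\prec(\pi,Q,k)\quad\text{if}\quad\widetilde Q\subseteq Q\ \text{ and }\ \pi\in\mathcal O(\widetilde Q,k).$$

It is well-founded. Indeed, along an infinite descending chain the nested compact sets $Q\cap G$ would have a common point with gap zero, although they miss $\mathcal S$.

An analytic well-founded relation on a standard Borel space has countable rank [8, Th. 31.1]. Hence all elements of $W$ have rank below some countable ordinal $\alpha^*$.

We claim that $(\pi,Q,k)\in W$ has rank at least $\alpha$ if $\mathcal R_\alpha$ meets the interior of $Q$. Only the successor step of the induction needs an argument. If $\mathcal R_{\alpha+1}$ meets this interior, then the interior contains some $z\in\mathcal R_\alpha$ with $\mu_{1/k}(z)>0$. A small ball $\widetilde Q$ with $z$ in its interior gives a predecessor $(\pi,\widetilde Q,k+1)$ of rank at least $\alpha$.

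Consequently, for each $\pi\in\mathcal C$ the set $\mathcal R_{\alpha^*}$ misses the interior of every $Q\in\mathcal Q$ which is disjoint from $\operatorname{cl}\mathcal S$. This shows b). □

By Theorem 2.10, both statements fail for every Borel class which contains all problems (5).

## 4 Application to generalized Nash equilibrium problems

### 4.1 The iteration for games

Player $\nu\in\{1,\dots,N\}$ chooses $x^\nu$ from a box $B^\nu$ and minimizes $\theta^\nu(x^\nu,x^{-\nu})$ subject to $\omega^\nu(x^\nu,x^{-\nu})\le0$. This is a problem of the above type, whose parameter $x^{-\nu}\in B^{-\nu}$ collects the other players' decisions. We mark its objects by the superscript $\nu$. As in [13], the equilibrium set and its reformulation are

$$E=\bigcap_\nu\mathcal S^\nu\qquad\text{and}\qquad\mathcal R=\bigcap_\nu\mathcal R^\nu.$$

Put $G=\bigcap_\nu G^\nu$, $g=\max_\nu g^\nu$ and $\mu_\varepsilon=\min_\nu\mu^\nu_\varepsilon$. Then (2) holds, and $E$ is the zero set of $g$. Hence Section 2.1 carries over with $E$ in place of $\mathcal S$. A round now retains the limits of those ε-equilibria which lie in the current set.

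### 4.2 The number of players as a sharp bound

Let each $\omega^\nu$ be a finite maximum of $C^1$-functions. The following condition is implied by Assumptions 3.11 and 3.12 in [13].

**Assumption 4.1.** *For each $x\in G$ and each $\nu$, the problem of player $\nu$ at $x^{-\nu}$ satisfies the fMFCQ at some minimal point, or violates it at exactly one feasible point.*

**Theorem 4.2.** *Assumption 4.1 implies $\mathcal R_N=\operatorname{cl}E$.*

*Proof.* The argument for Theorem 2.5 shows that $g^\nu$ is positive and continuous on $\mathcal R\setminus\mathcal S^\nu$. Since $g\ge g^\nu$, these $N$ sets are removable. They cover $\mathcal R\setminus E$, so Lemma 2.3 applies. □

**Example 4.3.** For every $N\ge2$ there is a polynomial game of depth $N$, even under the assumptions of [13]. Let $B^\nu=[-1,2]\times[-1,1]^{N-1}$. In the problem of player $\nu$ we write $x^\nu=(\xi,p)$ and $x^{\nu-1}=(\zeta,q)$, with $x^0:=x^N$ and $q_N:=1$. Let $\beta^\nu(x^{-\nu})$ be a polynomial which is positive in the interior of $B^{-\nu}$ and zero on its boundary. Put

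$$\omega^\nu=\xi\,\kappa^\nu,\qquad\kappa^\nu=(\xi-1)^2+\zeta\xi+\|p-q\|^2+q_1^2+\dots+q_{\nu-1}^2,$$

$$\theta^\nu=\|p-q\|^2+\xi^2(\xi-1)^2-\xi\,q_\nu^2\,\beta^\nu.$$

We first check the assumptions. The function $\kappa^\nu$ is positive for $\xi\le1/4$. It is strictly convex in $(\xi,p)$, with minimal point $(1-\zeta/2,q)\in B^\nu$. The strategy set is the disjoint union of its parts with $\xi\le0$ and with $\kappa^\nu\le0$.

The fMFCQ holds on the first part. By Slater's condition it also holds on the second part, unless that part is a single point. At such a point $\partial_\zeta\omega^\nu=\xi^2>0$, which gives the uMFCQ for interior parameters. For boundary parameters $(0,q)$ is a minimal point satisfying the fMFCQ. So Assumptions 3.11 and 3.12 of [13] hold.

Let $U$ be the set of interior strategy profiles in which all players choose $\xi<1/4$. In $\mathcal R\cap U$ feasibility forces $\xi\le0$. Since $(0,q)$ is a limit of strictly feasible points, (1) also forces $\theta^\nu\le0$. Hence all players choose $(0,q)$ with a common $q\in(-1,1)^{N-1}$. Conversely, at such a profile all strictly feasible points have $\xi<0$ and $\theta^\nu\ge0$, so the profile lies in $\mathcal R$.

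There, the only possible feasible point of player $\nu$ with $\xi>0$ is $(1,q)$. It is feasible exactly for $q_1=\dots=q_{\nu-1}=0$, and it has cost $-q_\nu^2\beta^\nu$. Thus $g=q_i^2\beta^i>0$, where $i$ is the first index with $q_i\ne0$.

By induction, $\mathcal R_j\cap U$ is described by $q_1=\dots=q_j=0$. For $j=N-1$ this set is nonempty, whereas $U$ misses $\operatorname{cl}E$. So the depth is $N$.

## 5 Final remarks

The bounds $1$, $r$, $r+1$ and $N$ are sharp as numbers of rounds. The lower bound in Theorem 3.2 concerns the full class of problems of a given depth. It does not exclude that methods which exploit analyticity or Assumption 4.1 need fewer limits on those subclasses.

Proposition 2.2 involves only box-constrained improvement functions, but it provides neither rates nor stopping rules. It would be useful to know which quantitative assumptions allow its tolerances to be coupled within a branch-and-bound method such as [10].

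## References

[1] Y. Beck, D. Bienstock, M. Schmidt, and J. Thürauf. On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. arXiv:2202.01033.

[2] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna, and M. Seidel. Computing spectra – On the Solvability Complexity Index hierarchy and towers of algorithms. arXiv:1508.03280.

[3] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

[4] D. Cenzer and R. D. Mauldin. On the Borel class of the derived set operator. *Bulletin de la Société Mathématique de France*, 110:357–380, 1982.

[5] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

[6] H. Günzel, H. Th. Jongen, and O. Stein. On the closure of the feasible set in generalized semi-infinite programming. *Central European Journal of Operations Research*, 15:271–280, 2007.

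[7] H. Th. Jongen and V. Shikhman. Bilevel optimization: on the structure of the feasible set. *Mathematical Programming*, 136:65–89, 2012.

[8] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[9] A. S. Kechris and A. Louveau. A classification of Baire class 1 functions. *Transactions of the American Mathematical Society*, 318:209–236, 1990.

[10] P. Kirst, S. Schwarze, and O. Stein. A branch-and-bound algorithm for the computation of optimal point mappings of parametric optimization problems. Preprint, *Optimization Online*.

[11] M. B. Lignola and J. Morgan. Stability of regularized bilevel programming problems. *Journal of Optimization Theory and Applications*, 93:575–596, 1997.

[12] J. O. Royset. On stability in optimistic bilevel optimization. arXiv:2408.13323.

[13] S. Schwarze and O. Stein. The improvement function reformulation for graphs of minimal point mappings. Preprint, *Optimization Online*, April 24, 2025.
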